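# The Optimal Tensor Ring Rank of Highly Oscillatory Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the tensor ring (TR) format compresses a function $a(x)\sin(\omega\varphi(x))$ whose samples are reshaped into a tensor with one mode per digit of $x$. We assume that $a\not\equiv0$ and $\varphi$ are $C^2$, that $\varphi''$ does not vanish, that the grid resolves the oscillations, and that the relative error is a fixed number at most $1/2$. With the digits in their natural order, the smallest TR rank has order $\omega^{1/4}$, uniformly in the number of digits. The smallest tensor train rank has order $\omega^{1/2}$. The largest core, stored densely, thus shrinks from order $\omega$ entries to order $\omega^{1/2}$. We also show that the loop is essential. A tree network of any shape fixed in advance needs a core of order $\omega^{2/3}$ for most frequencies, and a cyclically shifted train attains this order. For every $\eta>0$, suitable piecewise quadratic phases force a core of size $\omega^{2/3-\eta}$ in all trees at once.

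## 1 Introduction

A long vector of function values can be reshaped into a tensor with many small modes and then decomposed. The usual format for this is the tensor train (TT). The tensor ring adds one bond, which joins the two ends of the train. That bond makes fitting harder, so it is important to know what it buys.

Malik and Becker (2021) give two pieces of evidence in their paper on sampled TR decomposition. Their Remark 1 exhibits a tensor with 32 parameters as a ring and 40 as a train. Their Section 5.1.2 compresses three highly oscillatory functions by a factor of 262, with errors of 1–2%. The first example is a ring by construction, and the second is empirical. Neither says how small the rank of an oscillatory function can be, or whether a network without a loop would do as well.

In this paper we answer both questions as the frequency grows. Our results concern the ranks that any fitting algorithm can reach, not the number of samples it uses. We make the following contributions, under the assumptions of Section 3.2:

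- Construct rings of rank $O(\omega^{1/4})$, with no logarithmic factor and no dependence on the number of modes.
- Prove that this rank is optimal in the natural digit order, where trains need rank of order $\omega^{1/2}$.
- Prove that the largest core of a tree network has optimal exponent $2/3$, against $1/2$ for the ring. The lower bound holds for each fixed tree at most frequencies, and up to $\eta$ for all trees at once on suitable phases.
- Show that, in the worst case over phases with Lipschitz derivative and for uniform error, no tensor network improves on the ring's storage by more than a logarithmic factor times the number of modes.

## 2 Related Work

Trains over the digits of the argument are due to Oseledets (2010) and Khoromskij (2011). Ali and Nouy (2023) develop their approximation theory. Lindsey (2023) shows that $\Omega$-bandlimited functions have TT ranks at most about $\sqrt\Omega$. The three oscillatory test functions come from Zhao et al. (2016). We know of no earlier bound on their TR ranks below the square-root order inherited from trains.

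Gaps between ring and train ranks are known for specially constructed tensors; see Ye and Lim (2018) and, for a family with a quadratic gap, Jeannin et al. (2026). Mickelin and Karaman (2020) show that a cyclic shift of the modes can change the cost of a decomposition considerably. Our results differ in that the tensors come from a given class of functions with no visible cyclic structure.

Our construction builds on Strassen's (1987) degeneration of matrix multiplication to a diagonal tensor, in which a quadratic cost suppresses unwanted terms. Vrana and Christandl (2017), Christandl et al. (2020) and Chang et al. (2026) treat longer cycles. These constructions give every core a full copy of a common label, and they lose a factor that grows with the length of the ring. Our new step is to give each core only as many digits of the label as it needs, which removes the loss.

The other ingredients are standard. Approximation by plane waves on windows of length $\omega^{-1/2}$ underlies wave atoms (Demanet and Ying, 2007). The lower bounds use fourth moments of singular values, tree centroids and sign-pattern counting.

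## 3 Preliminaries

Let $[n]=\{1,\dots,n\}$ and fix a base $b\ge2$. We identify an $N$-way tensor of size $b\times\dots\times b$ with a function on the grid
$$x=\sum_{j=1}^N x_jb^{-j},\qquad x_j\in\{0,\dots,b-1\}.$$
The inner product $\langle f,g\rangle$ is the average of $f\bar g$ over the grid, with norm $\|\cdot\|$. The *relative error* of $g$ is $\|f-g\|/\|f\|$. Its *uniform error* is the maximum of $|f-g|$ over the grid.

### 3.1 Tensor Rings and Tree Networks

A tensor ring in the natural digit order is a tensor
$$g(x)=\operatorname{tr}\big(G_1(x_1)\cdots G_N(x_N)\big),\qquad G_j(x_j)\in\mathbb R^{R_{j-1}\times R_j},\quad R_0=R_N.$$
Its *rank* is $\max_jR_j$. It is a train if $R_0=1$.

More generally, a *tensor network* is a graph with a dimension on each edge and with each digit attached to a vertex. Each vertex holds a real *core*, which has one index per incident edge and attached digit. The network represents the product of its cores, summed over all edge indices. A *tree network* is one whose graph is a tree. Its *shape* consists of the tree and the attachment of the digits, but not the edge dimensions. Trains in any digit order are tree networks.

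The *size* of a core is its number of entries, zeros included. This is how Malik and Becker count parameters.

### 3.2 Oscillatory Functions

**Definition 1.** For $\Omega\ge1$, the class $\mathcal F(\Omega)$ consists of the functions $a\sin\Phi$ on $[0,1]$ such that $a\in C^2$, $|a|\le1$, $|a'|^2+|a''|\le\Omega$, and $\Phi'$ is $\Omega$-Lipschitz.

**Definition 2.** A *chirp family* is a family $f_\omega=a\sin(\omega\varphi)$, where $a,\varphi\in C^2[0,1]$, $a\not\equiv0$, $|a|\le1$, and $\kappa\le|\varphi''|\le1$ for some $\kappa>0$.

The upper bounds on $|a|$ and $|\varphi''|$ are only normalizations. Notice that $f_\omega\in\mathcal F(\omega)$ for large $\omega$. Unless stated otherwise, the positive constants $c,C$ and the meaning of "large" may depend on $b$, $a$ and $\varphi$. They never depend on $N$ or on the shape of a network.

## 4 Tensor Ring Approximation via Shared Labels

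Divide $[0,1)$ into $r\approx\sqrt{\Omega/\varepsilon}$ windows. On each window, $e^{i\Phi}$ is close to a plane wave, which is a rank-one tensor. A train can pass the label of the window through every bond, at rank $r$. We instead encode the label as a path in a layered graph of width $O(\sqrt r)$. Each core sees one edge of the path and reads some leading digits of the label from it.

A *label* is a pair $k=(p,q)$ with $p,q\in\{0,\dots,b^n-1\}$. Its truncation at depth $d$ is
$$k|_d=(\lfloor p/b^d\rfloor,\lfloor q/b^d\rfloor).$$
Let $d_1,\dots,d_N\ge0$ be integer depths, at least one of them zero. Put $\beta_j=b^{\lfloor d_j/2\rfloor}$, and let $K\ge\sum_j1/\beta_j$ be an integer. The *path* of $k$ is
$$v_0(k)=K\sum_{d\ge0}b^{\lfloor d/2\rfloor}\lfloor p/b^d\rfloor,\qquad v_j(k)=v_{j-1}(k)+\lfloor q/\beta_j\rfloor. \tag{1}$$
A step of length $\ell$ in layer $j$ has cost
$$c_j(\ell)=\beta_j\ell(\ell+1)-\ell. \tag{2}$$
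We write $c(k)$ for the total cost of the path of $k$.

> **Algorithm 1: Ring with a shared label**
>
> **Input:** Functions $g_j(k,x_j)$, depths $d_j$, and $\tau>0$.
>
> 1. Initialize all $G_j(x_j)$ and $H$ as zero matrices indexed by $\{0,\dots,4Kb^n-1\}$.
> 2. For all $k$, $j$ and $x_j$, set entry $(v_{j-1}(k),v_j(k))$ of $G_j(x_j)$ to $\tau^{c_j(v_j(k)-v_{j-1}(k))}g_j(k,x_j)$.
> 3. For all $k$, set entry $(v_N(k),v_0(k))$ of $H$ to $\tau^{-c(k)}$.
>
> **Output:** Cores $G_1,\dots,G_{N-1},G_NH$.

**Lemma 3.** Suppose each $g_j(k,x_j)\in\mathbb C$ depends on $k$ only through $k|_{d_j}$. Then Algorithm 1 is well defined, and its output converges as $\tau\to0$ to
$$\sum_k\prod_{j=1}^Ng_j(k,x_j). \tag{3}$$

The sum has $b^{2n}$ terms, while the ring has rank $4Kb^n$. For oscillatory functions we can take $K=24$ regardless of $N$. This gives part (a) of the following theorem. Parts (b) and (c) are elementary and are included for comparison.

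**Theorem 4.** There is an absolute constant $C$ such that, for all $f\in\mathcal F(\Omega)$, $\varepsilon\in(0,1]$ and $N$, each of the following attains uniform error at most $\varepsilon$:

(a) a ring of rank at most $Cb(\Omega/\varepsilon)^{1/4}$, with the digits in any prescribed order;

(b) a train of rank at most $Cb(\Omega/\varepsilon)^{1/3}$, in a suitable cyclic shift of the natural order;

(c) a train of rank at most $Cb(\Omega/\varepsilon)^{1/2}$, in the natural order.

Proofs of all results in this section are in the supplement.

### 4.1 Lower Bounds

The first lower bound matches parts (a) and (c).

**Theorem 5.** Let $f_\omega$ be a chirp family, let $\omega$ be large, and let $b^N\ge\omega$. Consider approximations in the natural order with relative error at most $1/2$.

(a) Every such ring has rank at least $c\,\omega^{1/4}$ and a core of size at least $c\,\omega^{1/2}$.

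(b) Every such train has rank at least $c\,\omega^{1/2}$ and a core of size at least $c\,\omega$.

The second matches part (b).

**Theorem 6.** Let $b^N\ge2\Omega$.

(a) Let $f_\omega$ be a chirp family, let $\Omega$ be large, let $\delta\in(0,1)$, and fix a tree shape. For all $\omega\in[\Omega,2\Omega]$ outside a set of measure at most $\delta\Omega$, every network of that shape with relative error at most $1/2$ has a core of size at least $c\,\delta^3\Omega^{2/3}$.

(b) For every $\eta>0$ there are $M$ and $\Omega_0$, depending only on $\eta$ and $b$, such that the following holds for $\Omega\ge\Omega_0$. Draw $\omega_1,\dots,\omega_M$ independently and uniformly from $[\Omega,2\Omega]$. Let $\Phi\in C^1$ satisfy $\Phi''=\omega_i$ on $((i-1)/M,i/M)$. With probability at least $1-1/\Omega$, every tree network of any shape that approximates $\sin\Phi$ with relative error at most $1/2$ has a core of size at least $\Omega^{2/3-\eta}$.

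The function in (b) belongs to $\mathcal F(2\Omega)$, so rings approximate it with cores of size $O(\Omega^{1/2})$. The last bound shows that further loops help little in the worst case.

**Theorem 7.** Let $\varepsilon\in(0,1/2]$, let $L=(\Omega/\varepsilon)^{1/2}$ be large, and let $b^N\ge L$. For some $f\in\mathcal F(\Omega)$, every tensor network with uniform error at most $\varepsilon$ has at least $cL/\log L$ entries in total.

### 4.2 Complexity Analysis

Table 1 compares the formats at a fixed relative error in $(0,1/2]$. Total storage for the rings and trains of Theorem 4 is at most $N$ times the size of the largest core.

*Table 1: Optimal size of the largest core for a chirp family.*

| Format | Largest core | Lower bound holds for |
|---|---|---|
| Train, natural order | $\Theta(\omega)$ | all large $\omega$ |
| Best tree shape fixed in advance | $\Theta(\omega^{2/3})$ | most $\omega\in[\Omega,2\Omega]$ |
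| Ring, natural order | $\Theta(\omega^{1/2})$ | all large $\omega$ |

Suppose the grid has order $\omega$ points. A train in the natural order then saves at most a constant factor over the raw samples, while a ring needs only $O(\sqrt\omega\log\omega)$ entries.

**Remark 8 (Dynamic range).** The weights in Algorithm 1 span many orders of magnitude. They can be removed at the price of rank $(\Omega/\varepsilon)^{1/4+o(1)}$; see Section A.1. The exponent $1/4$ therefore does not rely on a degenerating limit.

**Remark 9 (Sparse storage).** The comparison concerns ranks and dense cores, which govern the cost of alternating least squares (ALS). We claim no gap in the number of nonzeros, since the train in Theorem 4(c) is itself sparse.

## 5 Examples

The test functions of Malik and Becker have the following form.

| Name | $a(x)$ | $\varphi(x)$ | Their $\omega$ |
|---|---|---|---|
| Linear growth | $x+1$ | $(x+1)^2$ | $100$ |
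| Airy | $x^{-1/4}$ | $x^{3/2}$ | $2/3$ |
| Chirp | $\cos(x^2)$ | $1/x$ | $4$ |

On any compact interval in $(0,\infty)$, each becomes a chirp family after rescaling. Table 1 therefore applies to all three as $\omega$ grows. Our constants are too large to account for the particular rank 10 used in their experiment.

**SVD-based methods.** Malik and Becker note that these methods require $R_0R_1\le b$ here. Opening such a ring at the bond $R_0$ gives a train whose cores are at most $b^2$ times larger. By Theorem 6(a), for any fixed starting mode and most frequencies, these methods need cores of order $\omega^{2/3}$ or larger. They cannot return an optimal ring.

**Exceptional frequencies.** The exceptional set in Theorem 6(a) is necessary. For an integer $m$, write
$$e^{2\pi ib^mx^2}=\prod_{j,l}\exp(2\pi i\,x_jx_lb^{m-j-l}).$$
Factors with $j+l\le m$ equal one. At fixed accuracy, those with $j+l>m+w$ can be dropped for some $w=O(\log m)$. If the digits are ordered by $|j-m/2|$, each remaining factor couples digits that are $O(w)$ positions apart. A train of rank $b^{O(w)}=m^{O(1)}$ then suffices. This is the mechanism that compresses the bit-reversed Fourier transform (Chen et al., 2023).

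## 6 Conclusion

We have shown that chirp families on resolving grids have TR rank $\Theta(\omega^{1/4})$ in the natural order at fixed accuracy. A fixed tree needs polynomially larger cores for most frequencies. The gap of 32 against 40 observed by Malik and Becker thus becomes a quadratic gap, up to logarithms, on high-frequency versions of their own test functions.

Three questions remain open. We do not know whether ALS, sampled or not, finds rings of optimal rank. For a single analytic phase, we have not determined the best digit order for a ring. Finally, for the three test functions, we have not proved Theorem 6(a) with the tree chosen after the frequency.

# Supplementary Material

## A Missing Proofs

### A.1 Upper Bounds

**Proof of Lemma 3.** We have $v_0(k)\le Kp\sum_{d\ge0}b^{-\lceil d/2\rceil}\le3Kp$, and the steps in (1) add up to at most $Kq$. So all paths stay in the index range. We check three further facts.

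*An edge in layer $j$ determines $k|_{d_j}$.* Suppose $k=(p,q)$ and $k'=(p',q')$ use the same edge in layer $j$. Then $\lfloor q/\beta_j\rfloor=\lfloor q'/\beta_j\rfloor$. Since $\beta_j$ divides $b^{d_j}$, the truncations of $q$ and $q'$ at depth $d_j$ agree.

All $\beta_i$ are powers of $b$. The two steps in layer $i$ therefore agree if $\beta_i\ge\beta_j$, and otherwise differ by at most $\beta_j/\beta_i$. As $v_{j-1}(k)=v_{j-1}(k')$, we get
$$|v_0(k)-v_0(k')|\le\sum_{i<j}\beta_j/\beta_i<K\beta_j.$$
Every term in the formula for $v_0$ is nondecreasing in $p$. If the truncations of $p$ and $p'$ at depth $d_j$ differed, the term $d=d_j$ alone would contribute at least $K\beta_j$. Hence $k|_{d_j}=k'|_{d_j}$, and line 2 is consistent.

*The endpoints determine $k$.* The number $v_0(k)$ is strictly increasing in $p$. The number $v_N(k)-v_0(k)$ is strictly increasing in $q$, because some $\beta_j$ equals one. So line 3 is consistent.

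*The path of $k$ is the unique cheapest path between its endpoints.* By (2), passing from $\ell-1$ to $\ell$ changes $c_j(\ell)-2q\ell$ by $2(\beta_j\ell-q)-1$. This is negative for $\ell\le\lfloor q/\beta_j\rfloor$ and positive otherwise. Thus $\lfloor q/\beta_j\rfloor$ is the unique integer minimizer of $c_j(\ell)-2q\ell$. Paths with the same endpoints have the same sum of steps, so summing over $j$ proves the claim.

Now expand $\operatorname{tr}(G_1(x_1)\cdots G_N(x_N)H)$ over paths. Each nonzero term joins the endpoints of exactly one label $k$. The path of $k$ contributes $\prod_jg_j(k,x_j)$, and every other term carries a positive power of $\tau$. ∎

**Proof of Theorem 4.** Put $\alpha=\arccos(a/2)$. Differentiating twice gives $|\alpha''|\le|a''|+|a'|^2\le\Omega$, and
$$f=\operatorname{Im}\big(e^{i(\Phi+\alpha)}+e^{i(\Phi-\alpha)}\big).$$
Adding two rings or two trains adds their ranks. Taking an imaginary part at most doubles the rank, by representing complex numbers as real $2\times2$ matrices. It therefore suffices to approximate $e^{i\Psi}$ within $\varepsilon/2$ using complex cores, where $\Psi'$ is $\Lambda$-Lipschitz and $\Lambda=2\Omega$.

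We may also assume that $N$ is as large as we like. Surplus digits can afterwards be set to zero and their matrices absorbed into a neighboring core.

(a) Let $m=2n$ and $h=b^{-m}$. Identify a label with a string $k_1\dots k_m$, where $p$ has digits $k_1k_3\dots k_{m-1}$ and $q$ has digits $k_2k_4\dots k_m$. Then $k|_d$ records the first $\max(m-2d,0)$ digits. Let $u=\sum_jk_jb^{-j}$, and let $u_d$ be its truncation to those digits. Then $0\le u-u_d\le hb^{2d}$. Define
$$
\begin{aligned}
d_j&=\lfloor(m-j)/2\rfloor, & g_j&=\mathbf 1[x_j=k_j] && (j<m),\\
d_m&=0, & g_m&=\mathbf 1[x_m=k_m]\,e^{i\Psi(u)},\\
d_j&=\lfloor(j-m)/4\rfloor, & g_j&=\exp\big(i\Psi'(u_{d_j})x_jb^{-j}\big) && (j>m).
\end{aligned}
$$
Each $g_j$ depends on $k$ only through $k|_{d_j}$. Moreover,
$$\sum_j1/\beta_j\le(4+8)\sum_{l\ge0}b^{-l}\le24.$$
Neither fact depends on the order of the cores, so Lemma 3 applies in any order with $K=24$.

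For a given $x$, only the label $x_1\dots x_m$ contributes to (3). Its term has modulus one, and its phase differs from $\Psi(x)$ by at most
$$\frac{\Lambda h^2}{2}+\Lambda h^2\sum_{t\ge1}(b-1)b^{2\lfloor t/4\rfloor-t}\le\Lambda h^2\Big(\frac12+1+\sum_{d\ge1}b^{1-2d}\Big)\le3\Lambda h^2.$$
The first term is the Taylor remainder at $u$. The sum accounts for replacing $\Psi'(u)$ by $\Psi'(u_{d_j})$ at the digits $j=m+t$.

Take the least $n$ with $b^{4n}\ge24\Omega/\varepsilon$. The error of (3) is then at most $\varepsilon/4$. For small $\tau$, Algorithm 1 gives error at most $\varepsilon/2$ at rank $96b^n\le96b(24\Omega/\varepsilon)^{1/4}$.

(b) Write $x=u+z+y$, where $u$ holds the first $n$ digits, $z$ the next $n$, and $y$ the rest. Then
$$|\Psi(x)-\Psi(u+z)-\Psi'(u)y|\le\Lambda b^{-3n}.$$
Order the digits as $y,u,z$. The resulting approximation of $e^{i\Psi}$ is
$$\sum_{u',z'}\Big(e^{i\Psi'(u')y}\,\mathbf 1[u=u']\Big)\,e^{i\Psi(u'+z')}\,\mathbf 1[z=z'].$$
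For fixed $u'$ and $z'$, the outer factors are products over digits. So this is a train of rank $b^n$ that carries $u'$ through $y$ and $u$, and then carries $z'$ through $z$. Take the least $n$ with $b^{3n}\ge4\Omega/\varepsilon$.

(c) Replace $\Psi$ by a tangent line on each of $b^m$ equal windows. This gives a sum of $b^m$ rank-one tensors with error at most $\Lambda b^{-2m}/2$. Take the least $m$ with $b^{2m}\ge2\Omega/\varepsilon$. ∎

**Proof of Remark 8.** We use the sphere idea of Behrend (1946). In part (a) there are $r=b^m$ labels, and only $g_1,\dots,g_{3m}$ depend on the label. Put
$$D=\lceil\sqrt{\log r}\,\rceil+1,\qquad E=\lceil(Dr)^{1/(2D-2)}\rceil.$$
Some sphere centered at the origin contains at least $E^{D-2}/D$ points of the box $\{0,\dots,E-1\}^D$. We can thus assign distinct pairs $(p,z)$ to the labels, with $p$ in the box and $z$ among those points.

Let the path start at $p$, step by $z$ at each of these $3m$ cores, and stay in place at the others. Each of the $3m$ edges determines the label, as do the endpoints. If $3m$ vectors of length $|z|$ sum to $3mz$, they all equal $z$. So no competing path exists, and (3) is represented exactly without weights. The number of nodes is at most $((3m+1)E)^D=r^{1/2+o(1)}$. ∎

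### A.2 Auxiliary Results for the Lower Bounds

Let $S,T\subseteq[N]$ be disjoint. Write $x=s+t+y$, where $s$ holds the digits in $S$, $t$ those in $T$, and $y$ the others. For fixed $y$, a tensor $F$ gives a matrix $F_y(s,t)=F(s+t+y)$, which we call an *$(S,T)$-slice*. Define
$$P_{S,T}(F)=\mathbb E_{y,s,s'}\Big|\mathbb E_t\,F(s+t+y)\overline{F(s'+t+y)}\Big|^2,$$
where all variables are independent and uniform. Multiplying $F$ by $e^{i(\theta_0+\theta_1x)}$ does not change this quantity.

**Lemma 10.** If all $(S,T)$-slices of $g$ have rank at most $r$, then
$$|\langle F,g\rangle|\le\big(rP_{S,T}(F)\big)^{1/4}\|g\|.$$
If $g$ is also real and approximates $f=\operatorname{Im}F\ne0$ with relative error at most $1/2$, then $r\ge\|f\|^4/(16P_{S,T}(F))$.

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $b^{-(|S|+|T|)/2}F_y$. Then $P_{S,T}(F)=\mathbb E_y\sum_i\sigma_i^4$. In the averaged inner product on a slice,
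$$|\langle F_y,g_y\rangle|\le\Big(\sum_{i\le r}\sigma_i^2\Big)^{1/2}\|g_y\|\le\Big(r\sum_i\sigma_i^4\Big)^{1/4}\|g_y\|.$$
Averaging over $y$ and applying Hölder's inequality gives the first claim. The error bound implies $g\ne0$ and
$$2\langle f,g\rangle\ge\|g\|^2+\tfrac34\|f\|^2\ge\|f\|\,\|g\|. \tag{4}$$
Since $\langle f,g\rangle=\operatorname{Im}\langle F,g\rangle$, the second claim follows. ∎

In the next two lemmas, $F_\omega=ae^{i\omega\varphi}$ with $a$ and $\varphi$ as in Definition 2.

**Lemma 11.** Let $\omega$ be large, $b^N\ge\omega/2$, and $b^{2m}\le\omega<b^{2m+2}$. For $S=[m]$ and $T=[N]\setminus S$,
$$P_{S,T}(F_\omega)\le C\omega^{-1/2}.$$
Moreover, $\|f_\omega\|^2\to\frac12\int_0^1a^2$ as $\omega\to\infty$, uniformly over $N$ with $b^N\ge\omega$. Both statements are uniform under adding an affine function to $\varphi$.

*Proof.* Put $h=b^{-m}$, so that $1\le\omega h^2<b^2$. Write
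$$F_\omega(s+t)=e^{i\omega\varphi'(s)t}w_s(t),\qquad 0\le t\le h.$$
Then $|w_s|\le1$ and $|w_s'|\le\max|a'|+\omega h$. Hence $w_s\overline{w_{s'}}$ has total variation at most $C$ on $[0,h]$.

For $s\ne s'$, let $\theta=\omega(\varphi'(s)-\varphi'(s'))$. We have $\kappa\omega|s-s'|\le|\theta|\le2b^N$. The partial sums of $e^{i\theta t}$ over consecutive grid points are thus at most $\pi b^N/|\theta|$ in modulus. There are $hb^N$ values of $t$, so summation by parts gives
$$\Big|\mathbb E_tF_\omega(s+t)\overline{F_\omega(s'+t)}\Big|\le\frac{C}{|\theta|h}\le\frac{C'h}{|s-s'|}.$$
Since $|s-s'|/h$ is an integer,
$$P_{S,T}(F_\omega)\le h\Big(1+2C'^2\sum_{l\ge1}l^{-2}\Big)=O(\omega^{-1/2}).$$

Finally, $2\|f_\omega\|^2=\|a\|^2-\operatorname{Re}\langle a^2e^{2i\omega\varphi},1\rangle$. The first term is a Riemann sum for $\int a^2$. The second is $O(\omega^{-1/8})$, by the bound just proved for $a^2$ and $2\omega$, and by Lemma 10 with $r=1$. We used only bounds on $\varphi''$, which gives the uniformity. ∎

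The next lemma controls every division of the leading $\frac23\log_b\Omega$ digits, whether or not it is contiguous.

**Lemma 12.** Suppose $b^{3n}\le\kappa\Omega$ and $2n\le N$. Let $S\subseteq[2n]$ with $|S|\le n$, and let $T=[2n]\setminus S$. For $\omega$ uniform on $[\Omega,2\Omega]$,
$$\mathbb E_\omega P_{S,T}(F_\omega)\le666\,b^{-|S|}.$$

*Proof.* Expanding the square gives $P_{S,T}(F_\omega)=\mathbb E_{y,s,s',t,t'}[Ae^{i\omega\Delta}]$. Here $A$ is a product of four values of $a$, and
$$\Delta=\varphi(s+t+y)-\varphi(s'+t+y)-\varphi(s+t'+y)+\varphi(s'+t'+y).$$
This is the integral of $\varphi''$ over a rectangle, up to sign. Since $\varphi''$ has constant sign, $|\Delta|\ge\kappa|s-s'||t-t'|$.

The weight
$$\rho(\omega)=\frac1\Omega\Big(\frac{\sin(\omega/2\Omega)}{\omega/2\Omega}\Big)^2$$
is at least $0.7/\Omega$ on $[\Omega,2\Omega]$, and $\int_{\mathbb R}\rho(\omega)e^{i\omega\Delta}d\omega=2\pi\max(1-\Omega|\Delta|,0)$. As $P_{S,T}(F_\omega)\ge0$ for all real $\omega$ and $|A|\le1$,
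$$\mathbb E_\omega P_{S,T}(F_\omega)\le9\,\mathbb P\big(|s-s'||t-t'|<b^{-3n}\big). \tag{5}$$

The events $s=s'$ and $t=t'$ each have probability at most $b^{-|S|}$. Outside them, there are $i,j\in[2n]$ with
$$b^{-i}\le|s-s'|<b^{1-i},\qquad b^{-j}\le|t-t'|<b^{1-j}.$$
The event in (5) then forces $i+j>3n$.

Given $s'$, the inequality $|s-s'|<b^{1-i}$ leaves at most three choices for the first $i-1$ digits of $s$. It thus has probability at most $3b^{-|S\cap[i-1]|}$. The same argument applies to $t$. With $l=\min(i,j)$, the pair $(i,j)$ has probability at most
$$9b^{-|S\cap[i-1]|-|T\cap[j-1]|}\le9b^{1-l}.$$
The conditions $i+j>3n$ and $i,j\le2n$ imply $l>n$, and they allow at most $2(l-n)$ pairs for each $l$. The total is at most
$$18\sum_{l>n}(l-n)b^{1-l}\le72b^{-n}.$$
So the probability in (5) is at most $74b^{-|S|}$. ∎

**Lemma 13.** Fix a tree shape and a set $W$ of $2n\ge2$ digits. There is a partition $W=S_1\cup S_2\cup S_3$, with $0\le|S_i|\le n$, that has the following property. Every network of this shape has a core of size $r_1r_2r_3$, where $r_i$ bounds the ranks of all $(S_i,W\setminus S_i)$-slices of the represented tensor.

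*Proof.* Treat each digit as a leaf joined to its vertex by an edge of dimension $b$. Start at any core, and move into a branch containing more than $n$ digits of $W$ for as long as one exists. The walk never returns along an edge and never enters a digit leaf. It therefore stops at a core whose branches each contain at most $n$ digits of $W$.

Start with one group per branch. While at least four groups remain, merge the two lightest, which together contain at most $n$ digits of $W$. Add empty groups if fewer than three remain.

Let $S_i$ be the digits of $W$ in group $i$, and let $r_i$ be the product of the dimensions of the edges from the core into that group. The core has size $r_1r_2r_3$. Cutting those edges separates group $i$ from the rest, so the corresponding unfolding has rank at most $r_i$. Each slice is a submatrix of that unfolding. ∎

### A.3 Lower Bounds

**Proof of Theorem 5.** Take $m$ as in Lemma 11. By Lemmas 10 and 11, the unfolding of the approximation with row digits $[m]$ has rank $r\ge c\sqrt\omega$. Moving one digit between rows and columns changes the rank of an unfolding by a factor of at most $b$.

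For a ring, the row sets $[m]$ and $\{2,\dots,m+1\}$ give
$$R_0R_m\ge r,\qquad R_1R_{m+1}\ge r/b^2.$$
The rank is therefore at least $\sqrt r$. The sizes of cores $1$ and $m+1$ have product $b^2R_0R_1R_mR_{m+1}\ge r^2$, so one of them is at least $r$.

For a train, $R_m\ge r$ and $R_{m+1}\ge r/b$. Core $m+1$ thus has size at least $r^2$. ∎

**Proof of Theorem 6.** (a) Take the largest $n$ with $b^{3n}\le\kappa\Omega$, and apply Lemma 13 with $W=[2n]$. The partition does not depend on $\omega$. By Lemma 12 and Markov's inequality, with probability at least $1-\delta$,
$$P_{S_i,W\setminus S_i}(F_\omega)\le1998\,\delta^{-1}b^{-|S_i|}\qquad(i=1,2,3).$$
Lemma 11 bounds $\|f_\omega\|$ from below, so Lemma 10 gives $r_i\ge c\delta b^{|S_i|}$. Consequently,
$$r_1r_2r_3\ge c^3\delta^3b^{2n}\ge c'\delta^3\Omega^{2/3}.$$

(b) Let $m_0=\lceil8/\eta\rceil$, and let $M=b^e\ge32m_0$ be a power of $b$. Put $f=\sin\Phi$. Fixing the first $e$ digits selects one of the $M$ pieces. After rescaling to $[0,1]$, piece $i$ has phase $(\omega_i/M^2)x^2/2$ plus an affine function. Lemma 11, applied to each piece, gives $\|f\|\ge1/2$ for large $\Omega$.

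Take the largest $n$ with $b^{3n}\le\Omega/M^2$, and let $W=\{e+1,\dots,e+2n\}$. For $S\subseteq W$ with $|S|\le n$, let $P_i(S)$ be the value of $P_{S,W\setminus S}$ on piece $i$ of $e^{i\Phi}$. Affine phases do not affect it, so it depends only on $\omega_i$.

Call piece $i$ *bad for $S$* if $P_i(S)>\Omega^{\eta/4}b^{-|S|}$. For fixed $S$ these events are independent. By Lemma 12, each has probability at most $666\,\Omega^{-\eta/4}$. There are at most $2^{2n}\le\Omega^{2/3}$ sets $S$. The probability that some $S$ has $m_0$ or more bad pieces is therefore at most
$$\Omega^{2/3}\,2^M\,666^{m_0}\,\Omega^{-2}\le1/\Omega$$
for large $\Omega$. Assume that this does not happen.

Let $g$ be any tree network with relative error at most $1/2$. Let $S$ be one of the three sets that Lemma 13 gives for its shape, with rank bound $r$. Use Lemma 10 on the good pieces and the trivial bound $|f|\le1$ on the bad ones. Together with (4) and Cauchy–Schwarz, this gives
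$$\frac1{16}\le\frac{\langle f,g\rangle^2}{\|g\|^2}\le\frac{m_0}M+\big(r\,\Omega^{\eta/4}b^{-|S|}\big)^{1/2}.$$
Since $m_0/M\le1/32$, we obtain $r\ge2^{-10}b^{|S|}\Omega^{-\eta/4}$. Multiplying the three bounds gives a core of size at least
$$2^{-30}b^{2n}\Omega^{-3\eta/4}\ge\Omega^{2/3-\eta}$$
for large $\Omega$. ∎

**Proof of Theorem 7.** We use the following theorem of Warren (1968). If $Q\ge Z$, then $Q$ real polynomials of degree at most $D$ in $Z$ variables take at most $(4eDQ/Z)^Z$ sign vectors in $\{-1,1\}^Q$.

Fix a $C^2$ function $\psi$ supported in $[-1/2,1/2]$ with $\psi(0)=1$, and let $C_0\ge1$ bound $|\psi''|$. Let $Q$ be the largest power of $b$ with $2\varepsilon C_0Q^2\le\Omega$. Then $cL\le Q\le b^N$. For $\sigma\in\{-1,1\}^Q$, put
$$f_\sigma(x)=\sin\Big(2\varepsilon\sum_{l=0}^{Q-1}\sigma_l\,\psi(Qx-l)\Big).$$
This function lies in $\mathcal F(\Omega)$ and equals $\sigma_l\sin2\varepsilon$ at the grid point $l/Q$. Since $\sin2\varepsilon>\varepsilon$, any approximation with uniform error at most $\varepsilon$ has sign vector $\sigma$ at these points.

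Suppose every $f_\sigma$ has such an approximation with at most $Z\le Q$ entries. Delete edges of dimension one and absorb scalar cores. The numbers of vertices, edges and digits are then at most $Z$, as is every edge dimension. This leaves $Z^{O(Z)}$ choices of graph, dimensions and digit attachments.

For each choice, the $Q$ values are polynomials of degree at most $Z$ in at most $Z$ core entries. Warren's theorem gives
$$2^Q\le Z^{O(Z)}(4eQ)^Z\le Q^{O(Z)}.$$
Hence $Z\ge cQ/\log Q\ge c'L/\log L$. ∎
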